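# The Number of Schedules Needed for Pinwheel Scheduling with Real Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pinwheel scheduling with real periods, one task is performed each day, and a task of period $a$ must be performed at least $l$ times in any $\lceil la\rceil$ consecutive days, for every positive integer $l$. An instance is known to be schedulable if its density, the sum of the reciprocal periods, is at most $5/6$. The proofs cover sets of instances by fixed schedules. We ask how many schedules are needed to cover all instances with $n$ tasks and density at most $d$, for fixed $d<1$. We prove the lower bound $\Omega(n^{d/(1-d)}/\sqrt{\log n})$, which holds even for integer periods. The exponent $d/(1-d)$ is optimal if $d\le 3/4$. It is also optimal if $d\le5/6$ and all periods are at least 125, and for every $d<1$ if all periods exceed a constant depending on $d$. At density $5/6$ with unrestricted periods, the number is $n^{\Gamma+o(1)}$ for a constant $5\le\Gamma\le12$. We conjecture that $\Gamma=5$.

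## 1 Introduction

The pinwheel scheduling problem is due to Holte et al. (1989), and its real-valued version to Kawamura (2024). An *instance* is a sequence $A=(a_i)_{i\in[n]}$ of real *periods* $1\le a_1\le\dots\le a_n$, where $[n]=\{1,\dots,n\}$. A *schedule* $S:\mathbb Z\to[n]$ is *valid* for $A$ if every task $i$ meets the following requirement:

> for every positive integer $l$, any $\lceil la_i\rceil$ consecutive days include at least $l$ days $t$ with $S(t)=i$.

An instance with a valid schedule is *schedulable*. The *density* of $A$ is $D(A)=\sum_i1/a_i$.

One schedule is valid for many instances. We say that a set of schedules *covers* a set of instances if it contains a valid schedule for each of them. Fujiwara, Miyagi and Ouchi (2026) covered the two-task instances of density at most $5/6$ by three schedules. For three tasks they used six fixed schedules and one construction that depends on the instance. They asked whether that construction can be replaced by fixed schedules, and called for a framework that handles whole sets of real-valued instances. Fujiwara, Gutowski, Ouchi and Wolff (2026) then showed that a finite cover exists for every $n$. Their covers for $n=1,\dots,8$ have sizes
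$$1,\ 3,\ 18,\ 69,\ 216,\ 630,\ 1657,\ 3725 .$$

We study how small such covers can be. Let $N_m(n,d)$ be the least number of schedules that cover all instances with $n$ tasks, periods at least $m$, and density at most $d$. Write $N(n,d)=N_1(n,d)$ and
$$\gamma(x)=\frac{x}{1-x}.$$
In asymptotic statements, $d$ and $m$ are fixed and $n\to\infty$. Logarithms are natural.

**Theorem 1.** *For all $0<d<1$ and $m\ge1$, we have $N_m(n,d)=\Omega\bigl(n^{\gamma(d)}/\sqrt{\log n}\bigr)$. The bound holds even if only the integer-valued instances have to be covered.*

In particular, density $5/6$ requires $n^{5-o(1)}$ schedules. The exponent in Theorem 1 is best possible in a wide range.

**Theorem 2.** *We have $N_m(n,d)=n^{\gamma(d)+o(1)}$ in each of the following cases:*

*(i) $0<d\le3/4$ and $m\ge1$;*

*(ii) $0<d\le5/6$ and $m\ge125$;*

*(iii) $0<d<1$ and $m\ge\lceil4/(1-d)\rceil^3$.*

With unrestricted periods, the growth remains polynomial up to and including density $5/6$. To describe the exponent, let $H$ be a schedulable instance, possibly with no tasks. Its *spare capacity* $\lambda(H)$ is the supremum of the total density of tasks that can be added to $H$ while keeping it schedulable.

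**Theorem 3.** *For $0<d\le5/6$, we have $N(n,d)=n^{\Gamma(d)+o(1)}$, where*
$$\Gamma(d)=\gamma\Bigl(\sup_{H:\,D(H)<d}\frac{d-D(H)}{\lambda(H)}\Bigr).$$
*Moreover $\gamma(d)\le\Gamma(d)\le12$. In particular, $5\le\Gamma(5/6)\le12$.*

We do not determine the value of $\Gamma(5/6)$. Theorems 2(i), 2(ii) and 3 use the computer-assisted Theorem 4 quoted below. Theorems 1 and 2(iii) do not.

### 1.1 Previous Results

**The integer-valued problem.** Kawamura (2024) proved the conjecture of Chan and Chin (1993) that density at most $5/6$ implies schedulability. Gąsieniec, Smith and Wild (2022) had verified it for up to 12 tasks by computing *Pareto surfaces*. These are inclusion-minimal covers in which each schedule is paired with the least integer periods it satisfies. They proved that finite Pareto surfaces exist for every $n$. A smallest cover is inclusion-minimal, so our theorems have the following consequence.

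**Corollary 1.** *For $0<d\le3/4$, a smallest Pareto surface of the integer-valued instances with $n$ tasks and density at most $d$ has size $n^{\gamma(d)+o(1)}$. For $d=5/6$, its size lies between $n^{5-o(1)}$ and $n^{12+o(1)}$.*

**The real-valued problem.** Fujiwara, Miyagi and Ouchi (2026) proved the $5/6$ bound for three distinct real periods and conjectured it in general. The next theorem settled their conjecture. The *potential* of $A$ is $D(A)-1/a_n$.

**Theorem 4** (Fujiwara, Gutowski, Ouchi and Wolff 2026, Theorem 3 and Corollary 10). *Let $A$ be a real-valued instance with $n$ tasks. Suppose that $D(A)\le5/6$, or that $n\ge9$ and the potential of $A$ is at most $5/6$. Then $A$ has a valid periodic schedule whose cycle is shorter than $4\cdot2^n$ days.*

Their proof merges tasks in pairs, by Kawamura's *folding*, until nine remain. Counting the possible merging trees gives $N(n,5/6)\le2^{O(n)}$. We know of no earlier polynomial upper bound, and of no earlier lower bound of polynomial order. For density thresholds under a large minimum period, see Fetik (2026).

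**Other related problems.** Approximating monotone distributions by polynomially many step functions goes back to Birgé (1987). Dughmi, Han and Nisan (2014) use a similar cover for auctions. We need the exact exponent for one-sided approximation, and obtain it from sums of successive minima of random variables, which were studied by Grenander (1965). The passage from a fractional cover to a cover is standard (Lovász 1975). Our division of tasks into heavy, medium and light ones follows the approximation scheme of Kleinberg and Mishra (2026).

## 2 A Warm-Up: Covering Sorted Vectors

We first ignore the order of the days and treat a schedule as a vector of frequencies with sum at most 1. The exponent $\gamma$ already appears in this simpler problem.

A vector is *sorted* if it is nonnegative and nonincreasing. We write $|f|$ for the sum of the entries of $f$, and compare vectors entrywise. Put
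$$Z_n(\gamma)=\prod_{j=1}^n\Bigl(1+\frac\gamma j\Bigr).$$
Then $Z_n(\gamma)\le(en)^\gamma$, and $Z_n(\gamma)=\Theta(n^\gamma)$ for fixed $\gamma>0$.

**Lemma 1.** *Let $0<\rho<1$. For all large $n$ there is a set $Q(n,\rho)$ of $O(n^{\gamma(\rho)}\log^3n)$ vectors $q\in\mathbb R_{>0}^n$ with $|q|\le1$ such that every sorted $f\in\mathbb R^n$ with $|f|\le\rho$ satisfies $f\le q$ for some $q\in Q(n,\rho)$.*

*Proof.* Let $0<r<1$. For $E\in\mathbb R_{>0}^n$ define
$$Y_i=\min(E_1,\dots,E_i),\qquad X(E)=|Y|,\qquad q(E)=Y/\lceil X(E)\rceil .$$
Let the $E_i$ be independent exponential random variables of mean 1.

We first compute $\mathbb E\,e^{rX}$. The variable $Y_1$ has density $e^{-y}$. Given $Y_j$, the variable $Y_{j+1}$ equals $Y_j$ with probability $e^{-Y_j}$, and has density $e^{-y}$ on $(0,Y_j)$. Put $\Delta_j=Y_j-Y_{j+1}$, with $Y_{n+1}=0$, so that $X=\sum_jj\Delta_j$. It follows that $\Delta$ has density $e^{-X}$ with respect to $(\delta_0+dx)^{\otimes(n-1)}\otimes dx$. Here $\delta_0$ is the unit mass at 0, and $dx$ is Lebesgue measure on $(0,\infty)$. Since $1/(1-r)=1+\gamma(r)$, we obtain
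$$\mathbb E\,e^{rX}=\frac1{(1-r)n}\prod_{j=1}^{n-1}\Bigl(1+\frac1{(1-r)j}\Bigr)=Z_n(\gamma(r)).\tag{1}$$

Now let $f$ be sorted with $|f|\le r$. As $X(E+sf)\le|E|+sr$, there is a least positive integer $s$ with $X(E+sf)\le s$. For this $s$,
$$X(E+sf)\ge X(E+(s-1)f)>s-1,$$
so $\lceil X(E+sf)\rceil=s$. Translating the exponential density by $sf$ gives
$$1\le\sum_{s\ge1}\Pr\bigl[\lceil X(E+sf)\rceil=s\bigr]=\sum_{s\ge1}e^{s|f|}\Pr\bigl[E\ge sf,\ \lceil X(E)\rceil=s\bigr].$$
Because $f$ is sorted, $E\ge sf$ implies $Y\ge sf$. Hence
$$\mathbb E\bigl[e^{r\lceil X\rceil}\,\mathbf 1\{q(E)\ge f\}\bigr]\ge1 .$$
Reweight the distribution of $E$ in proportion to $e^{r\lceil X\rceil}$. By (1), under the new distribution
$$\Pr[q(E)\ge f]\ge\frac1{e\,Z_n(\gamma(r))}\quad\text{for every sorted $f$ with $|f|\le r$.}\tag{2}$$

Finally, take $\kappa=1/\log n$ and $r=\rho+2\kappa$. Given a sorted $f$ with $|f|\le\rho$, round each entry up to the nearest number $(\kappa/n)(1+\kappa)^j$ with $j\ge0$ an integer. The result is sorted and has sum at most $r$. It is determined by the multiplicities of $O(\log^2n)$ values, so the number $R$ of possible results satisfies $\log R=O(\log^3n)$.

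By (2) and the union bound, $\lceil eZ_n(\gamma(r))(1+\log R)\rceil$ independent samples of $q(E)$ dominate all $R$ results with positive probability. Since $\gamma(r)=\gamma(\rho)+O(1/\log n)$, we have $Z_n(\gamma(r))=O(n^{\gamma(\rho)})$. ∎

The next lemma supplies random vectors that are hard to dominate. The additive constant $C$ in it will pay for rounding periods to integers.

**Lemma 2.** *Let $0<\rho<1$. There is a constant $C$ such that, for all large $n$, there are a random sorted vector $F\in\mathbb R^n$ and a random integer $s$ with the following properties.*

*(i) Always $|F|<\rho s$, $F_1\le C$ and $s\ge(\log n)/C$.*

*(ii) Uniformly over sorted $q$ with $|q|\le1$, we have $\Pr[F\le(s+C)q]=O\bigl(\sqrt{\log n}/n^{\gamma(\rho)}\bigr)$.*

*Proof.* Write $\gamma=\gamma(\rho)$ and $Z=Z_n(\gamma)$. Choose $\Delta_1,\dots,\Delta_n$ independently, where $\Delta_j$ is 0 with probability $j/(j+\gamma)$ and is otherwise exponential with mean $1/j$. Put
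$$F_i=\sum_{j\ge i}\Delta_j,\qquad s=\lfloor|F|/\rho\rfloor+1 .$$
Then $|F|=\sum_jj\Delta_j$, and $\Delta$ has density $e^{-|F|}/Z$ with respect to $\mu=(\delta_0+\gamma\,dx)^{\otimes n}$.

For every sorted vector $p$,
$$\int_{F\le p}e^{\gamma|F|}\,d\mu=e^{\gamma|p|}.\tag{3}$$
To see this, integrate over $\Delta_1,\Delta_2,\dots$ in turn, with $F_{n+1}=p_{n+1}=0$. At step $i$ the value $y=F_{i+1}\le p_{i+1}\le p_i$ is fixed, and the step contributes the factor
$$e^{\gamma y}+\gamma\int_y^{p_i}e^{\gamma x}\,dx=e^{\gamma p_i}.$$

We also have
$$\mathbb E|F|=\sum_j\frac\gamma{j+\gamma}=\gamma\log n+O(1),\qquad \operatorname{Var}|F|\le2\,\mathbb E|F|,\qquad \mathbb EF_1=\sum_j\frac{\gamma}{j(j+\gamma)}=O(1).$$
Take $C\ge2/\gamma$ large. By the inequalities of Markov and Chebyshev, the event
$$F_1\le C,\qquad\bigl||F|-\gamma\log n\bigr|\le C\sqrt{\log n}$$
has probability at least $1/2$. On this event (i) holds, and $s$ takes only $O(\sqrt{\log n})$ values.

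Fix one such value $k$. If $s=k$, then $(1+\gamma)|F|\ge(1+\gamma)\rho(k-1)=\gamma(k-1)$. Hence (3) gives
$$\Pr[s=k,\ F\le(k+C)q]\le\frac{e^{-\gamma(k-1)}}Z\int_{F\le(k+C)q}e^{\gamma|F|}\,d\mu\le\frac{e^{\gamma(C+1)}}Z .$$
Summing over $k$ and conditioning on the event proves the lemma. ∎

## 3 Proof of Theorem 1

From now on we describe tasks by their *frequencies* $f_i=1/a_i$. A *list* is a finite sequence of positive frequencies, and $\cup$ denotes concatenation. The density of a list $H$ is $|H|$. A task of frequency $x$ meets its requirement exactly when it occurs at least $\lfloor tx\rfloor$ times in any $t$ consecutive days, for all $t$. In this notation,
$$\lambda(H)=\sup\{|G|:\ H\cup G\text{ is schedulable}\}\le1 .$$

Theorem 1 is the case of the next lemma in which $H$ is empty, since then $\lambda(H)=1$.

**Lemma 3.** *Let $H$ be a schedulable list with $0<d-|H|<\lambda(H)$, put $\rho=(d-|H|)/\lambda(H)$, and let $m\ge1$. Consider the instances of density at most $d$ that consist of $H$ followed by $n$ tasks with integer periods at least $m$. Covering them takes $\Omega\bigl(n^{\gamma(\rho)}/\sqrt{\log n}\bigr)$ schedules.*

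*Proof.* Write $\lambda=\lambda(H)$, and draw $F$ and $s$ as in Lemma 2. If $F_i>0$, give the $i$-th added task the period $\lceil s/(\lambda F_i)\rceil$. These tasks have density at most $\lambda|F|/s<d-|H|$. Give the tasks with $F_i=0$ a common integer period, so large that the periods stay in order and the total density is at most $d$.

All added periods are at least $s/C$. For large $n$ they therefore exceed $m$ and the periods of $H$. The $i$-th added task has frequency at least $\lambda F_i/(s+C)$.

Let $S$ be valid for at least one such instance. Let $u_i$ be the supremum of the frequencies at which $S$ meets the requirement of the $i$-th added task. The definition of $\lambda$ gives $|u|\le\lambda$. Let $q$ be the sorted rearrangement of $u/\lambda$, which depends only on $S$.

If $S$ is valid for the random instance, then $F\le(s+C)u/\lambda$. As $F$ is sorted, this implies $F\le(s+C)q$. By Lemma 2, each schedule is thus valid with probability $O(\sqrt{\log n}/n^{\gamma(\rho)})$. Over the members of a cover, these probabilities sum to at least 1. ∎

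## 4 Proofs of Theorems 2 and 3

The main step is the following lemma, which turns the vectors of Lemma 1 into schedules.

**Lemma 4.** *Let $0<d<1$, $0<\rho<1$ and $m\ge1$. Call a list $H$ admissible if $|H|<d$ and its entries are at most $1/m$. Suppose that:*

*(a) every admissible $H$ is schedulable and satisfies $\lambda(H)\ge(d-|H|)/\rho$;*

*(b) there is $c>0$ such that, for each $K$, finitely many schedules cover all lists $H\cup(c)$ in which $H$ is admissible and has $K$ entries.*

*Then $N_m(n,d)\le n^{\gamma(\rho)+o(1)}$.*

We prepare two tools for its proof. Schedules may now have idle days, which are given to task 1 at the end.

**Lemma 5** (Kawamura 2024). *A valid schedule stays valid when a frequency is lowered. It also stays valid when a task of frequency $x$ is split into $k$ tasks of frequency $x/k$ that take its days in turn.*

We say that a list $B$ *hosts* a list $F$ if $F$ arises from $B$, up to order, by splitting, lowering and deleting entries. By Lemma 5, a fixed way of hosting turns each valid schedule for $B$ into one for $F$. Periodic schedules stay periodic, and a split into $k$ tasks multiplies the cycle length by at most $k$.

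The roundings in the next lemma are those of Holte et al. (1989) and Gąsieniec et al. (2024). We also keep track of the unused capacity.

**Lemma 6.** *Let $x>0$.*

*(i) The list $(x)$ hosts every $F$ with $|F|\le x/2$.*

*(ii) Let $J,M$ be positive integers. Suppose that the entries of $F$ are at most $x/(JM)$ and that*
$$\Bigl(1+\frac1J\Bigr)|F|\le\Bigl(1-\frac{J-1}M\Bigr)x .$$
*Then $(x)$ hosts $F\cup G$ for some $G$ with $|G|\ge x-(1+1/J)|F|$. For $M=J^2$, the displayed condition holds whenever $|F|\le(1-2/J)x$.*

*(iii) For every nonempty list $G$ and $0<\varepsilon<1$ there is $\eta>0$ such that $G$ hosts every $F$ with entries at most $\eta$ and $|F|\le(1-\varepsilon)|G|$.*

*Proof.* Suppose that all entries of a list have the form $y/2^i$ with integers $i\ge0$, and that their sum is at most $ky$. Then $k$ copies of $y$ can be split into that list and some leftover pieces. Indeed, for $i=0,1,\dots$, set aside the required pieces of size $y/2^i$ and halve the others.

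For (i), round each entry up to the form $x/2^i$, which at most doubles it, and apply this observation.

For (ii), round each entry up to the form $x/(Mj2^i)$ with integers $J\le j<2J$ and $i\ge0$. This costs a factor of at most $1+1/J$. Let $F_j$ consist of the rounded entries with a given $j$. Split $x$ into $M$ equal parts, and assign $\lceil M|F_j|/x\rceil$ of them to $F_j$. This uses fewer than $(M-J+1)+J$ parts, hence at most $M$. Split each part assigned to $F_j$ into $j$ pieces and apply the observation. Let $G$ consist of all leftover parts and pieces. The last sentence of (ii) follows from $(1+1/J)(1-2/J)\le1-1/J$.

For (iii), take $J\ge3/\varepsilon$ and $\eta=\min G/J^3$. For each entry $x$ of $G$ in turn, assign entries of $F$ to $x$ as long as their sum stays at most $(1-2/J)x$. If an entry were left over, each $x$ would have received more than $(1-3/J)x$, which is impossible. Now apply (ii) with $M=J^2$ to each $x$. ∎

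*Proof of Lemma 4.* Fix $\rho'\in(\rho,1)$ and put $\sigma=\rho c/2$. Choose $\varepsilon>0$ with
$$4\varepsilon\le1/m,\qquad5\varepsilon<\sigma,\qquad(1-\varepsilon)^2(1-5\varepsilon/\sigma)\ge\rho/\rho'.$$

We define constants $1=K_0<K_1<\dots<K_T$, where $T=\lceil1/\varepsilon\rceil$. Given $K_j$, consider the admissible lists that consist of $K_j$ entries, each equal to $1/m$ or to a multiple of $\varepsilon/K_j$, followed by the entry $4\varepsilon$. They form a finite set $\mathcal H_j$. For each $H'\in\mathcal H_j$, use (a) to fix a list $G$ with
$$|G|\ge(1-\varepsilon)(d-|H'|)/\rho$$
and a valid schedule for $H'\cup G$. Then choose $K_{j+1}$ so large that Lemma 6(iii) holds with $\eta=1/K_{j+1}$ for all these $G$.

Let $n$ be large, and let $f$ be the sorted frequency vector of an instance to be covered. For some $j<T$, the entries with indices in $(K_j,K_{j+1}]$ have sum at most $\varepsilon$. Call them *medium*, the earlier entries *heavy*, and the later ones *light*. The heavy entries form an admissible list $H$. Put $h=|H|$.

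*Case 1: $d-h\le\sigma$.* The entries outside $H$ have sum at most $\rho c/2$. They are therefore dominated by $(c/2)q$ for some $q\in Q(n-K_j,\rho)$. By Lemma 6(i), $(c)$ hosts $(c/2)q$. We obtain a valid schedule for $f$ that is determined by $j$, by $q$, and by one of the finitely many schedules in (b).

*Case 2: $d-h>\sigma$.* Round each heavy entry up to a multiple of $\varepsilon/K_j$, or to $1/m$ if that is smaller, and append $4\varepsilon$. The resulting list $H'$ has $|H'|\le h+5\varepsilon<d$, so it lies in $\mathcal H_j$. Let $G$ be the list fixed for it.

Round the medium entries up to multiples of $\varepsilon/K_{j+1}$. There are finitely many possible results. Each has sum at most $2\varepsilon$, so it is hosted by the entry $4\varepsilon$.

The light entries have sum at most $d-h$, and
$$(1-\varepsilon)|G|\ge(1-\varepsilon)^2(d-h-5\varepsilon)/\rho\ge(d-h)/\rho'.$$
Hence they are dominated by $(1-\varepsilon)|G|\,q$ for some $q\in Q(n-K_{j+1},\rho')$. Since $f_i\le1/i$, they remain dominated when the entries of this vector are capped at $1/K_{j+1}$. The capped vector is hosted by $G$. We obtain a valid schedule for $f$ that is determined by $j$, $H'$, the rounded medium entries, and $q$.

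In both cases, every choice other than $q$ ranges over a set of size independent of $n$. Thus $N_m(n,d)=O(n^{\gamma(\rho')}\log^3n)$ for every $\rho'\in(\rho,1)$. ∎

We turn to condition (a). Folding replaces two entries $x\le y$ by $2y$, which hosts them and loses the capacity $y-x$. The next lemma halves the worst-case loss by inserting, when it helps, one dummy task that shifts the pairing. The dummy's days can later be left idle.

**Lemma 7.** *Let $B$ be a list with all entries at least $v>0$. There are lists $B'$ and $G'$, with $G'$ empty or equal to $(v)$, such that $B'$ hosts $B\cup G'$ and*
$$|B'|\le|B|+|G'|+v/2 .$$
*Each entry of $B'$ is at least $2v$, and is either an entry of $B$ or less than $4v$. The list $B'$ has at least half as many entries as $B$.*

*Proof.* Let $g_1\le\dots\le g_r$ be the entries below $2v$. We may assume $r\ge1$. Put $g_0=v$ and $g_{r+1}=2v$. For $i<r$, operation $i$ replaces $g_i,g_{i+1}$ by $2g_{i+1}$. Operation $r$ raises $g_r$ to $2v$. In either case, operation $i$ increases the sum by $g_{i+1}-g_i$.

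We may perform all odd-numbered operations. Alternatively, we may add the entry $g_0$ and perform all even-numbered ones. The increases caused by the two sets of operations add up to $g_{r+1}-g_0=v$, so one of them is at most $v/2$. Both choices have the other stated properties. ∎

**Lemma 8.** *Let $H$ be a list of density $h<5/6$. Then*
$$\lambda(H)\ge\frac{13}{12}\Bigl(\frac56-h\Bigr)\qquad\text{and}\qquad\lambda(H)\ge1-\frac43h .$$
*If all entries of $H$ are at most $1/125$, then $\lambda(H)\ge1-\frac65h$.*

*Proof.* We may assume $h>0$. Put $\delta=5/6-h$. In a periodic schedule with cycle length $p$, each idle residue class can serve a task of frequency $1/p$. So $\lambda(H)$ is at least the fraction of idle days in any valid periodic schedule for $H$.

An *envelope* is a pair $(B,G)$ such that $B$ hosts $H\cup G$. We call the entries of $G$ *dummies*, and call $w=|B|-h-|G|$ the *waste*. The waste does not change if we add the same dummy to $B$ and $G$. Nor does it change if we double an entry $x$ of $B$ and add $x$ to $G$.

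Suppose that $|B|\le5/6$ and that $B$ has at least eight entries, all at least $\theta$. Add the dummy $5/6-|B|+\theta$. The new list has at least nine entries, all at least $\theta$, and sum $5/6+\theta$. Theorem 4 applies to it. Leaving the days of all dummies idle gives a periodic schedule for $H$ with idle fraction at least
$$|G|+5/6-|B|+\theta=\delta+\theta-w.\tag{4}$$

Given $t>0$, start with $B=H$ and no dummies. Apply Lemma 7 with $v=t/2^k,\dots,t/4,t/2$, where $k\ge1$ and $t/2^k\le\min H$. This gives an envelope with
$$t\le\min B,\qquad\max B\le\max(2t,\max H),\qquad w\le t/2,\qquad|B|\le h+3t/2.\tag{5}$$

*The case $h\ge5/12$.* Put $g=\delta/12$ and take the envelope (5) with $t=g$.

If $B$ has at least nine entries, apply Lemma 7 once more, with $v=g$. Now $B$ has at least five entries, all at least $2g$, with $w\le g$ and $|B|\le h+3g$. Add three dummies $2g$. Then $|B|\le h+9g\le5/6$, and (4) applies with $\theta=2g$.

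If $B$ has at most eight entries, one of them is at least $3g/2$, because $|B|\ge h\ge\delta=12g$. Double every entry below $3g/2$, and add dummies $3g/2$ until there are eight entries. These are at most seven changes, each adding at most $3g/2$. Thus $|B|\le h+12g=5/6$, and (4) applies with $\theta=3g/2$ and $w\le g/2$.

In both cases the idle fraction is at least $\delta+g=\frac{13}{12}\delta$. Equivalently, $H$ occupies at most a fraction $\frac{13}{12}h+\frac7{72}$ of the days.

*General $h$.* Let $k=\lceil5/(12h)\rceil$, so that $5/12\le kh<5/6$. Apply the previous case to $k$ copies of $H$, and keep only the copy that occupies the fewest days. This gives
$$\lambda(H)\ge1-\frac{13}{12}h-\frac7{72k}.$$
The bound $k\ge1$ yields the first claim. The bound $1/k\le12h/5$ yields $\lambda(H)\ge1-\frac{79}{60}h$, and hence the second.

*Entries at most $1/125$.* If $h\le7/10$, use Lemma 6(ii) with $x=1$, $J=5$ and $M=25$. Otherwise put $g=\delta/5<2/75$ and take the envelope (5) with $t=2g$. Its entries are at most $8/75$ and their sum exceeds $7/10$, so there are at least seven. After adding one dummy $2g$, we have $|B|\le h+5g=5/6$. By (4) with $\theta=2g$ and $w\le g$, we get $\lambda(H)\ge\delta+g=1-\frac65h$. ∎

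For $d<5/6$, condition (b) follows directly from Theorem 4. At $d=5/6$ we need room for a fixed extra frequency, however close $|H|$ is to $5/6$. We find it by allowing one merge of three tasks.

**Lemma 9.** *Let $c=2^{-47}$. For each $K$, finitely many schedules cover all lists $H\cup(c)$ in which $H$ has $K$ entries and $|H|<5/6$.*

*Proof.* Let $H_0$ consist of the 18 largest entries of $H$, or of all entries if there are fewer. Let $\ell$ be the sum of the others.

*Case 1: $\ell\le2^{-24}$.* Apply Theorem 4 to $H_0\cup(5/6-|H_0|)$. We get one of the finitely many periodic schedules with at most 19 tasks and cycle length below $2^{21}$. The extra task occurs in each cycle, so this schedule is valid for $H_0\cup(2^{-21})$.

Round the entries outside $H_0$ up to multiples of $2^{-24}/K$. There are finitely many possible results. Together with $c$, each has sum at most $2^{-22}$, so it is hosted by $(2^{-21})$.

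*Case 2: $\ell>2^{-24}$.* The potential of $H\cup(c)$, which is its sum minus its minimum, is less than $5/6+c$. Repeatedly fold the two smallest entries $x\le y$ into $2y$, until 18 entries $g_1\le\dots\le g_{18}$ remain. Each fold raises the sum by $y-x$ and the minimum to at least $y$, so the potential does not increase.

The minimum never decreases, so every entry created by a fold is at most $2g_1$. At most 18 entries of $H$ were never folded. Hence $36g_1\ge\ell$, and $g_2\ge g_1>2^{-30}=2^{17}c$.

Put $y_j=\min(g_j,2g_2)-g_2$ for $2\le j\le18$, and $y_{19}=g_2$. Some $j\in\{2,\dots,18\}$ satisfies
$$y_{j+1}\ge2y_j+c,$$
since otherwise $y_2=0$ would give $y_{19}<2^{17}c$. For this $j$ we have $y_j<g_2$, and so $y_j=g_j-g_2$.

Divide $g_1,\dots,g_j$ into consecutive pairs, except that the first group is a triple if $j$ is odd. Replace each group by a single entry, equal to its largest entry times its size. The sum rises by at most $g_2-g_1+2y_j$. The minimum rises by at least $g_2-g_1+y_{j+1}$. The potential therefore falls by at least $c$, and is now below $5/6$.

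There remain $18-j+\lfloor j/2\rfloor\ge9$ entries, so Theorem 4 applies. Undoing the at most $K$ merges gives a valid periodic schedule for $H\cup(c)$ with cycle length below $2^{20}3^K$. There are finitely many such schedules. ∎

*Proof of Theorem 2.* The lower bounds are Theorem 1. For the upper bounds we use Lemma 4 with $\rho=d$, for which condition (a) reads $\lambda(H)\ge1-|H|/d$. In cases (i) and (ii), Lemma 8 gives (a) and Lemma 9 gives (b).

In case (iii), put $J=\lceil4/(1-d)\rceil$ and $c=J^{-3}$, so that $d\le1-4/J$ and $1/m\le c$. Lemma 6(ii), with $x=1$ and $M=J^2$, applies to every list with entries at most $c$ and sum at most $1-2/J$. For admissible $H$ it gives
$$\lambda(H)\ge1-(1+1/J)|H|\ge1-|H|/d,$$
which is (a). For (b), round the $K$ entries of $H$ up to multiples of $c/K$ and append $c$. This produces one of finitely many lists with entries at most $c$ and sum at most $d+2c\le1-2/J$. Each of them is schedulable. ∎

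*Proof of Theorem 3.* Let $\rho$ be the supremum in the statement. The empty list shows that $\rho\ge d$, and Lemma 8 shows that $\rho\le12/13$. Hence $\gamma(d)\le\gamma(\rho)\le12$.

With $m=1$, condition (a) of Lemma 4 holds by Theorem 4 and the definition of $\rho$, and (b) holds by Lemma 9. Thus $N(n,d)\le n^{\gamma(\rho)+o(1)}$. Applying Lemma 3 to lists $H$ that approach the supremum gives the matching lower bound. ∎

## 5 Future Work

By Theorem 3, the equality $\Gamma(5/6)=5$ is equivalent to the following strengthening of the $5/6$ bound.

**Conjecture 1.** *Every real-valued instance $H$ with $D(H)<5/6$ satisfies $\lambda(H)\ge1-\frac65D(H)$.*

Lemma 8 proves this when all periods are at least 125. Our argument is weakest when a few tasks carry nearly all the density, because dummies must then supply most of the nine tasks required by Theorem 4.

The covers of Lemma 1 are random, and we do not know an explicit family with the same exponent. Lemmas 1 and 2 agree up to a power of $\log n$. It remains open whether $N(n,d)$ can be determined to the same precision.
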